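\documentclass[]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{The price of the leading constant in oracle inequalities for fully connected deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
PAC-Bayesian oracle inequalities for fully connected networks of depth $L$ and width $D$ bound the excess risk by a multiple of the approximation error plus a remainder of order $\psi_n=L^2D^2\log(n)/n$. We determine what it costs to lower that multiple. With leading constant $1+\varepsilon$, $0\le\varepsilon\le3$, the smallest remainder that a network-valued estimator can guarantee over all bounded targets has exact order
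$$\psi_n/(\varepsilon+\sqrt{\psi_n}).$$
A Gibbs posterior with a truncated Gaussian prior attains it. Leading constant one therefore forces the remainder $\sqrt{\psi_n}$. The result holds for Gaussian and logistic regression with uniform design in dimension $d\ge2$ and clipped outputs, when $D$ grows polynomially in $n$, $L$ exceeds a large multiple of $\log n$, and $\psi_n\le1$. It covers the ReLU with a polynomial weight bound $B\ge2D$, and the $1$-Lipschitz triangle wave with any fixed bound $B\ge1$. For the ReLU, the lower bound also holds with unrestricted weights. It persists when the estimator may be wider by any fixed factor below $\sqrt2$, whereas an average of two networks has leading constant one and remainder of order $\psi_n$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sc_intro}

Much of the statistical theory of deep neural networks (DNNs) rests on oracle inequalities. These compare the excess risk of an estimator with that of the best network of a given architecture. Together with approximation theory, they give nearly minimax rates for sparse networks \cite{SH} and fully connected ones \cite{KL}. For H\"older targets the logarithmic factors have recently been removed \cite{OB,Nagler}. On the Bayesian side, nearly minimax rates are known for dense networks under Gaussian, heavy-tailed and random-width priors \cite{KK,CE,NWA}.

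Mai \cite{Mai} gave oracle inequalities for the Gibbs posterior $\hat\rho_\lambda$ of a fully connected DNN with a Gaussian prior and a $1$-Lipschitz activation. Writing $\ex$ for the excess risk over the true function, they take the form
\begin{equation}
\label{eq_oracle}
\E\,\E_{\theta\sim\hat\rho_\lambda}[\ex(f_\theta)]\le(1+\varepsilon)\min_\theta\ex(f_\theta)+\text{remainder}.
\end{equation}
The leading constant $1+\varepsilon$ is $8/3$ for regression and $2$ for the logistic loss. In the high-probability versions it is $4$ and $3$. For each of the three architectures used in these inequalities, the remainder has the order of
\begin{equation}
\label{eq_psi}
\psi_n:=\frac{L^2D^2\log n}{n}.
\end{equation}
The inequalities require the true function to be bounded, but not to be smooth.

The classification results are called sharp in \cite{Mai}. In aggregation theory that word is reserved for leading constant one, and the distinction matters when the approximation error is large. An inequality with a fixed $\varepsilon>0$ does not then imply that the estimator comes close to the best network. We ask how far the constants can be lowered, and at what cost.

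We answer this up to constant factors in dimension $d\ge2$, for networks of polynomial width and at least logarithmic depth. We treat the ReLU with weights allowed to reach $2D$, and the triangle wave with any weight bound $B\ge1$ of at most polynomial size. The precise conditions are Assumptions \ref{asm_arch} and \ref{asm_act}. The optimal remainder in \eqref{eq_oracle} has order $\psi_n/(\varepsilon+\sqrt{\psi_n})$. So the constants of \cite{Mai} can be replaced by any fixed number above one, while replacing them by one turns $\psi_n$ into $\sqrt{\psi_n}$. The lower bound holds for every estimator that returns a network, and hence for every prior and every temperature.

The proof exhibits a function with exponentially many nearly best approximations in the class. Near its highest attainable frequency, a deep network can oscillate along $x_1$ or along $x_2$, but not along both at the same place. It still has room to choose between the two directions separately on about $L^2D^2\log n$ strips. For a target that oscillates in both directions, all these choices are nearly tied. A perturbation too small to detect from the data then decides which choice is best.

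\textit{More on related works and our contributions}:
Non-convexity is known to obstruct fast rates. Lee, Bartlett and Williamson \cite{LBW} proved a lower bound of order $n^{-1/2}$ for learning within a fixed non-convex class; see also \cite{Men}. That bound does not show how the loss grows with the size of the class. Lecu\'e and Mendelson \cite{LM} sharpened it for empirical risk minimization, in terms of a Gaussian process indexed by the best approximations of a target. To apply their result one must already have a target with many best approximations. For selection among $N$ functions, the order $\sqrt{\log(N)/n}$ is unavoidable on specially designed dictionaries \cite{JRT}. Aggregates that may leave the class avoid this loss \cite{JRT,Aud,RST}, and \cite{TD} uses such an aggregate for shallow networks.

Our contribution is a lower bound with the full complexity of the network class. At $\varepsilon=0$ it replaces $n^{-1/2}$ by $LD\sqrt{\log(n)/n}$. To our knowledge, no lower bound matching the upper bound was available for deep networks in this problem. It is also different from the usual minimax bounds based on entropy \cite{OB}, which lead to the order $\psi_n$.

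The upper bounds use standard arguments and are included to show that the lower bound is tight. A factor $1/\varepsilon$ already appears in the oracle inequality of \cite{SH}. Our constructions borrow folding from \cite{MPCB,Tel}, the counting of linear regions from \cite{MPCB,STR}, and bit extraction from \cite{BHLM,SYZ}.

\paragraph{Structure of the paper}
Section \ref{sc_def} defines the networks and states the assumptions. Section \ref{sc_reg} gives the results for regression and the geometric statement behind them. Section \ref{sc_class} treats the logistic loss, and Section \ref{sc_conc} lists what remains open. The proofs are in \ref{sc_proof}.

\section{Notations and definitions}
\label{sc_def}

\subsection{Notations}

The design is uniform on $[0,1]^d$, and $\|\cdot\|$ is the corresponding $L^2$ norm. We write $|E|$ for Lebesgue measure, $\mathcal K$ for the Kullback--Leibler divergence, $t_+=\max(t,0)$, and $[t]_C$ for the projection of $t$ onto $[-C,C]$. The triangle wave is
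$$\Lambda(t)=\operatorname{dist}(t,2\mathbb Z).$$
It satisfies $\Lambda(m\Lambda(t))=\Lambda(mt)$ for every integer $m$.

Throughout, we fix $d\ge2$, $C\ge1$, $\sigma>0$, $\gamma\in(0,1/2)$ and $\kappa\in[1,\sqrt2)$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these five numbers. All results are for $n\ge n_0$, where $n_0$ is such a constant.

\subsection{Fully connected deep neural networks}

A network with $L$ hidden layers of width $D$ and activation $\phi$ is given by $x^{(0)}=x$ and
\begin{align*}
x^{(k)}&=\phi(W_kx^{(k-1)}+b_k)\in\R^D,\qquad k=1,\dots,L,\\
f_\theta(x)&=\big[W_{L+1}x^{(L)}+b_{L+1}\big]_C .
\end{align*}
Here $\theta$ collects the weights and biases. We denote by $\Theta_{L,D,B}$ the set of parameters with all entries in $[-B,B]$. Clipping enforces the bound $\|f_\theta\|_\infty\le C$ assumed in \cite{Mai}.

\begin{assume}
\label{asm_arch}
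We have $D\ge n^\gamma$, $L\ge L_0\log n$ and $\psi_n\le1$. Here $L_0\ge1$ is a sufficiently large constant, fixed in the proof of Proposition \ref{prop_geom}.
\end{assume}

\begin{assume}
\label{asm_act}
We have $B\le n^{1/\gamma}$, and one of the following holds:
\begin{itemize}
\item[(a)] $\phi(t)=t_+$ and $B\ge2D$;
\item[(b)] $\phi=\Lambda$ and $B\ge1$.
\end{itemize}
\end{assume}

Both activations are $1$-Lipschitz and satisfy $|\phi(t)|\le|t|$. Case (b) with fixed $B$ meets the conditions that \cite{Mai} places on the activation and the weights. Activations containing a triangle wave are also used in approximation theory; see \cite{LSYZ}.

We let the estimator use somewhat larger networks than the oracle. Fix $L'\in\{L,L+1\}$ and $D\le D'\le\kappa D$, and put
$$
\Theta'=\Theta_{L',D',\infty}\ \text{ in case (a)},\qquad
\Theta'=\Theta_{L',D',B}\ \text{ in case (b)}.
$$
A \emph{network estimator} is a probability distribution $\hat\rho$ on $\Theta'$ that depends measurably on the sample. Examples are Gibbs posteriors, their variational approximations, penalized empirical risk minimizers and outputs of gradient methods, whenever they take values in $\Theta'$.

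\section{Nonparametric regression}
\label{sc_reg}

\subsection{Problem setting}

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f_0(X)+\xi,\qquad \|f_0\|_\infty\le C,$$
and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$. For the loss $\ell(y,u)=(y-u)^2$, set
$$
R(f)=\E\,\ell(Y,f(X)),\quad
r_n(f)=\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i)),\quad
\ex(f)=R(f)-R(f_0).
$$
The smallest remainder with which $\hat\rho$ satisfies an inequality of the form \eqref{eq_oracle} is
\begin{equation}
\label{eq_rem}
\operatorname{Rem}_\varepsilon(\hat\rho)=\sup_{\|f_0\|_\infty\le C}\Big\{\E\,\E_{\theta\sim\hat\rho}[\ex(f_\theta)]-(1+\varepsilon)\min_{\theta\in\Theta_{L,D,B}}\ex(f_\theta)\Big\}.
\end{equation}

Let $\pi$ be the prior on $\Theta_{L,D,B}$ whose coordinates are independent $\mathcal N(0,\tau^2)$ variables conditioned on $[-B,B]$, where $\tau\ge\gamma B$. When $B$ is fixed, taking $\gamma$ small allows $\tau=1$. The Gibbs posterior is
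\begin{equation}
\label{eq_gibbs}
\hat\rho_\lambda({\rm d}\theta)\propto\exp[-\lambda r_n(f_\theta)]\,\pi({\rm d}\theta).
\end{equation}

\subsection{The optimal remainder for each leading constant}

\begin{theorem}
\label{thm_reg}
Let Assumptions \ref{asm_arch} and \ref{asm_act} hold. There are constants $c,c_1,\mathcal C>0$ such that, for every $\varepsilon\in[0,3]$:
\begin{itemize}
\item[(i)] every network estimator satisfies
$$\operatorname{Rem}_\varepsilon(\hat\rho)\ge c\,\frac{\psi_n}{\varepsilon+\sqrt{\psi_n}};$$
\item[(ii)] the Gibbs posterior with $\lambda=c_1n\max(\varepsilon,\sqrt{\psi_n})$ satisfies
$$\operatorname{Rem}_\varepsilon(\hat\rho_\lambda)\le\mathcal C\,\frac{\psi_n}{\varepsilon+\sqrt{\psi_n}}.$$
\end{itemize}
\end{theorem}

Substituting the two regression architectures of \cite{Mai} gives the next statement.

\begin{corollary}
\label{cor_reg}
Fix $\beta>0$ and let Assumptions \ref{asm_arch} and \ref{asm_act} hold. With leading constant one, the best remainder of a network estimator has order
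\begin{align*}
&n^{-\frac{\beta}{2\beta+d}}(\log n)^{3/2}
&&\text{if } L\asymp\log n,\ D\asymp n^{\frac d{2(2\beta+d)}},\\
&[\log(n)/n]^{\frac{\beta}{2\beta+d}}
&&\text{if } L\asymp D\asymp[n/\log n]^{\frac d{4(2\beta+d)}}.
\end{align*}
These are the square roots of the remainders in \cite{Mai}. The remainders of \cite{Mai} are attainable with leading constants $1+\varepsilon_n\in[1,4]$ if and only if $\liminf_n\varepsilon_n>0$.
\end{corollary}

\begin{remark}
In case (a), the weights of the estimator are unrestricted, and increasing $B$ can only increase \eqref{eq_rem}. Part (i) therefore also holds with $B=\infty$, that is, for the class of all clipped ReLU networks of the given depth and width.
\end{remark}

\begin{remark}
The lower bound also applies to high-probability inequalities that hold for all $\delta\in(0,1)$ with an extra term of order $\log(2/\delta)/n$. Integrating over $\delta$ gives a bound in expectation with an extra term $O(1/n)=o(\psi_n)$.
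\end{remark}

\begin{remark}
The hard targets are bounded and oscillate rapidly. They do not lie in a fixed Besov ball, and the theorem does not contradict the rates known for such balls. When the approximation error is $O(\psi_n)$, the leading constant has no effect on the rate.
\end{remark}

The restriction to a single network cannot be dropped. The following is a version of Audibert's star method \cite{Aud}, in a midpoint form close to that of \cite{KRV}.

\begin{prop}
\label{prop_two}
Under Assumptions \ref{asm_arch} and \ref{asm_act}, there are estimators $\hat\theta_1,\hat\theta_2\in\Theta_{L,D,B}$ such that, whenever $\|f_0\|_\infty\le C$,
$$
\E\,\ex\Big(\frac{f_{\hat\theta_1}+f_{\hat\theta_2}}2\Big)\le\min_{\theta\in\Theta_{L,D,B}}\ex(f_\theta)+\mathcal C\psi_n .
$$
\end{prop}

\begin{remark}
Since $[t]_C=(t+C)_+-(t-C)_+-C$, in case (a) this average is a ReLU network with $L+1$ hidden layers and width $2D$. At that depth, the remainder for leading constant one is thus at least of order $\sqrt{\psi_n}$ at width $1.41D$, and at most of order $\psi_n$ at width $2D$.
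\end{remark}

\subsection{Networks oscillate in one direction at a time}

For positive integers $M$ and $\Omega$, define strips and square waves by
$$
I_k=\Big[\frac{k-1}M,\frac kM\Big),\qquad Q_k=I_k\times[0,1]^{d-1},\qquad
s_i(x)=\operatorname{sign}\cos(\pi\Omega x_i),
$$
for $1\le k\le M$ and $i=1,2$. The lower bound rests on the following result.

\begin{prop}
\label{prop_geom}
Under Assumptions \ref{asm_arch} and \ref{asm_act}, there are integers $\Omega$ and $M\le n$, with $M\asymp L^2D^2\log n$, for which the following hold.
\begin{itemize}
\item[(i)] For every $\omega\in\{1,2\}^M$ and $b\in[0,1/2]$, some $\theta\in\Theta_{L,D,B}$ satisfies $f_\theta=b\,s_{\omega_k}$ on $Q_k$ for all $k$, outside a set of total measure at most $7n^{-3}$.
\item[(ii)] Fix $\theta\in\Theta'$, $k\le M$ and $x_3,\dots,x_d$. The rectangle $I_k\times[0,1]$ has a partition into two measurable sets $E_1,E_2$ such that
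\begin{equation}
\label{eq_split}
\Big|\int_{E_1}f_\theta\,s_2\,{\rm d}x_1{\rm d}x_2\Big|+\Big|\int_{E_2}f_\theta\,s_1\,{\rm d}x_1{\rm d}x_2\Big|\le n^{-3}.
\end{equation}
\end{itemize}
\end{prop}

For the ReLU, the reason is a comparison of two counts. One layer can multiply the frequency in one direction by $D$. Following both waves would then require the number of planar pieces to grow by a factor of about $D^2$ per layer. But $D'$ lines cut a polygon into at most about $D'^2/2$ pieces. For the triangle wave, the same factor $1/2$ comes from the bound $\|W\|_F^2/2$ on the product of the two largest singular values of a matrix $W$. This explains the condition $\kappa<\sqrt2$.

\section{Results for binary classification}
\label{sc_class}

\subsection{Setting}

Let $Y\in\{-1,1\}$, with $\mathbb P(Y=1\mid X)=(1+e^{-f_0(X)})^{-1}$ and $\|f_0\|_\infty\le C$. The design is still uniform. We use the loss $\ell(y,u)=\log(1+e^{-yu})$ in the definitions of $R$, $r_n$, $\ex$, \eqref{eq_rem} and \eqref{eq_gibbs}.

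\subsection{The optimal remainder for the cross-entropy loss}

\begin{theorem}
\label{thm_class}
Under Assumptions \ref{asm_arch} and \ref{asm_act}, both parts of Theorem \ref{thm_reg} hold in the logistic model, and so does Proposition \ref{prop_two}.
\end{theorem}

\begin{corollary}
\label{cor_class}
Under the same assumptions, fix $\beta>0$ and take $L\asymp D\asymp[n/\log n]^{\frac d{4(\beta+d)}}$, as in \cite{Mai}. For each fixed leading constant in $(1,4]$, the best remainder of a network estimator has order $[\log(n)/n]^{\frac\beta{\beta+d}}$. For leading constant one, it has order $[\log(n)/n]^{\frac\beta{2\beta+2d}}$.
\end{corollary}

\begin{remark}
The Bernstein condition of \cite[Assumption 3]{Mai} holds here with a constant depending only on $C$, by \eqref{eq_equiv} and \eqref{eq_moment} below. That condition compares a network with $f_0$. It says nothing about ties between distant networks, which are the source of the lower bound.
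\end{remark}

\section{Conclusion}
\label{sc_conc}

For the networks covered by Assumptions \ref{asm_arch} and \ref{asm_act}, leading constant $1+\varepsilon$ costs a remainder of exact order $\psi_n/(\varepsilon+\sqrt{\psi_n})$. The Gibbs posterior follows this whole curve as its temperature varies, and no other network estimator does better in order. In particular, the oracle inequalities of \cite{Mai} for the squared and logistic losses cannot hold with leading constant one for all $1$-Lipschitz activations.

We have not settled the case $d=1$, the ReLU with a fixed weight bound, or the width between $\sqrt2D$ and $2D$ at which the fast remainder first becomes available. The lower bound concerns the risk of a posterior draw, which is the quantity bounded in \cite{Mai}. It does not apply to the posterior mean.

\appendix
\section{Proof}
\label{sc_proof}

We treat both losses together. Put $A(u)=u^2$ in regression and $A(u)=\log\cosh(u/2)$ in classification. In both models,
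\begin{equation}
\label{eq_form}
R(f)=\int\big[A(f)-fA'(f_0)\big]+\text{a term not depending on }f .
\end{equation}
The function $A$ is even and convex, and $A''$ lies between two positive constants on $[-C,C]$. Hence
\begin{equation}
\label{eq_equiv}
\ex(f)\asymp\|f-f_0\|^2\qquad\text{whenever }\|f\|_\infty\le C.
\end{equation}
Note also that $\psi_n\le1$ implies $L,D\le\sqrt n$.

\subsection{Auxiliary lemmas}

\begin{lemma}
\label{lem_osc}
Let $P\subset\R^2$ be a convex polygon and $v$ a unit vector. Let $w$ be the length of the projection of $P$ onto $v^\perp$, and choose $j\in\{1,2\}$ with $|v_j|\ge1/\sqrt2$. If $f$ is Lipschitz on $P$ and $|f|\le C$, then
$$\Big|\int_Pf s_j\Big|\le\frac1\Omega\Big(2Cw+\int_P|\partial_vf|\Big).$$
\end{lemma}

\begin{proof}
Along a line with direction $v$, the function $s_j$ has a primitive bounded by $1/(2\Omega|v_j|)\le1/\Omega$. Integrate by parts on each chord of $P$ parallel to $v$. The two endpoints contribute at most $2C/\Omega$ in total. Then integrate over the chords.
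\end{proof}

The next two lemmas are standard in substance; compare \cite{BHLM,SYZ,OB,Nagler}. We prove the versions that we need. The auxiliary ReLU networks in their statements have an unclipped affine output.

\begin{lemma}
\label{lem_conv}
There is an integer constant $c_0$ with the following property. Let $F:[0,1]^m\to[0,1]$, $m\le3$, be computed by a ReLU network with $l\ge1$ hidden layers, width at most $D/4$ and parameters bounded by $n^5$. For either activation and every $l'\ge c_0l$, the function $F$ is the value of a neuron in layer $l'$ of a network with width $\lfloor D/2\rfloor$ and parameters in $[-1,1]$.
\end{lemma}

\begin{proof}
Divide every weight by $n^7$, and divide the biases of layer $k$ by $n^{7k}$. By homogeneity, this divides the pre-activations of layer $k$ by $n^{7k}$. All parameters are now bounded by $n^{-2}$, and by induction all pre-activations lie in $[-1/2,1/2]$. On this interval,
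$$z_+=\tfrac12\Lambda(z)+\tfrac12\Lambda(z+\tfrac12)-\tfrac14 .$$
So if $\phi=\Lambda$, we can replace each neuron by two and keep all parameters in $[-1,1]$.

Both activations are the identity on $[0,1]$. Let layer $l+1$ hold $\lfloor D/2\rfloor$ copies of $n^{-7(l+1)}F$. Each further layer can multiply this common value by any factor in $[1,\lfloor D/2\rfloor]$, as long as the result stays in $[0,1]$. Since $D\ge n^\gamma$, we recover $F$ after $O(l)$ layers. The remaining layers copy it.
\end{proof}

\begin{lemma}
\label{lem_sel}
Let $2\le p,q\le\sqrt n$ be integers, $r=\lfloor\log_2p\rfloor$ and $M=p^2q^2r$. For every string of $M$ bits there is a ReLU network $\chi:[0,1]\to[0,1]$ that equals the $k$-th bit on $I_k$ for all $k$, outside a set of total measure at most $5n^{-3}$. It has width $O(p)$, depth $O(q)$ and parameters bounded by $n^5$.
\end{lemma}

\begin{proof}
A ReLU neuron can carry a nonnegative value to the next layer. We use two further facts.

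First, every function from $\{0,\dots,p-1\}$ to $[0,1]$ is an affine combination of the functions $(t-k)_+$, $0\le k<p$, with coefficients bounded by $2$.

Second, let $t\in[0,1)$ and let $b\le n$ be a positive integer. If the fractional part of $bt$ is at most $1-n^{-3}$, then
\begin{equation}
\label{eq_floor}
\lfloor bt\rfloor=\sum_{k=1}^{b-1}\Big[\big(n^3(bt-k)+1\big)_+-\big(n^3(bt-k)\big)_+\Big].
\end{equation}
This sum, and then the fractional part, can be computed in $O(1+b/p)$ layers of width $O(p)$.

Apply \eqref{eq_floor} with the bases $q,p,p,q,r$ in turn, starting from the input and passing on the fractional part. For a uniform input, each exact fractional part is uniform. So, outside a set of measure $5n^{-3}$, we obtain five digits $(l,i,j,g,e)$ that label the interval containing the input. Index the given bits by these digits.

For fixed $(l,i,j,g)$, the $r$ bits indexed by $e$ form an integer $a_{lijg}<p$. Put
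$$V_{lij}=\sum_{g=0}^{q-1}a_{lijg}(2p)^{-g-1}\in[0,1/2).$$
We retrieve this number through the identity
$$V_{lij}=\sum_{l'=0}^{q-1}\sum_{i'=0}^{p-1}\big(V_{l'i'j}-|i-i'|-|l-l'|\big)_+ .$$
By the first fact, all the functions $j\mapsto V_{l'i'j}$ are affine in the same $p$ features. Each inner sum therefore takes $O(1)$ layers of width $O(p)$. We accumulate these sums one after another.

Next apply \eqref{eq_floor} $q$ times with base $2p$, starting from $V_{lij}$. All fractional parts are below $1/2$, so this gives the digits $a_{lijg'}$ exactly. While doing so, accumulate
$$a_{lijg}=\sum_{g'}\big(a_{lijg'}-p|g-g'|\big)_+ .$$
The first fact gives the binary digits $z_0,\dots,z_{r-1}$ of this integer. The required bit is $\sum_{e'}(z_{e'}-|e-e'|)_+$. Finally, apply $t\mapsto t_+-(t-1)_+$, so that the output lies in $[0,1]$ for every input.
\end{proof}

\subsection{Proof of Proposition \ref{prop_geom}}

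Put $\Gamma=D$ in case (a) and $\Gamma=BD$ in case (b). Then $n^\gamma\le\Gamma\le n^{O(1)}$. Since $\kappa<\sqrt2$, we can fix $\eta\in(0,1/2)$ such that
\begin{equation}
\label{eq_eta}
\zeta:=\kappa\,2^{-(1-\eta)/2}\,5^{\eta}<1 .
\end{equation}
Let $L_1=\lfloor\eta L\rfloor$ and $L_2=L-L_1-2c_0$.

\paragraph{Folding}
For a width $w\le D$, put $m(w)=w$ in case (a) and $m(w)=\lfloor Bw\rfloor$ in case (b). Suppose that an input coordinate or a neuron holds $t\in[0,1]$. We claim that $k+1$ layers of width $w$, with parameters bounded by $B$, can produce a neuron holding $\Lambda(m(w)^kt)$. Write $m=m(w)$.

In case (a), for $t\in[0,1]$,
$$\Lambda(mt)=m\,t_++2m\sum_{i=1}^{m-1}(-1)^i(t-i/m)_+ .$$
We compose this map $k$ times, using one layer each time, and collect the result in the last layer. The parameters are bounded by $2m\le B$.

In case (b), the first layer makes $w$ copies of $t$. Each later layer has zero biases and all weights equal to $m/w\le B$. It turns $w$ copies of a value $u$ into $w$ copies of $\Lambda(mu)$. In both cases the claim follows from $\Lambda(m\Lambda(u))=\Lambda(mu)$.

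\paragraph{Proof of (i)}
Let $m_1=m(\lfloor D/4\rfloor)\ge\Gamma/5$ and $m_2=m(D)\ge\Gamma-1$. Define
\begin{equation}
\label{eq_Omega}
\Omega=m_1^{L_1-1}m_2^{L_2-1}\ge n^{-O(1)}\big[5^{-\eta}(\Gamma-1)\big]^L .
\end{equation}
In Lemma \ref{lem_sel}, take $p=\lfloor cD\rfloor$ and $q=\lfloor cL\rfloor$. Choose the constant $c\in(0,1)$ so small that $\chi$ has width at most $D/4$ and depth at most $L_1/c_0$. Then $M\asymp L^2D^2\log n$ and $M\le n$. Use the bits $\omega_k-1$.

The network has four consecutive stages. Unused weights are set to zero.
\begin{enumerate}
\item In the first $L_1$ layers, two groups of $\lfloor D/4\rfloor$ neurons compute $t_i=\Lambda(m_1^{L_1-1}x_i)$ for $i=1,2$. In parallel, $\lfloor D/2\rfloor$ neurons compute $\chi=\chi(x_1)$, by Lemma \ref{lem_conv}.
\item The next $c_0$ layers compute $t=(t_1-\chi)_++(t_2-1+\chi)_+\in[0,1]$, again by Lemma \ref{lem_conv}. This equals $t_1$ if $\chi=0$ and $t_2$ if $\chi=1$.
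\item The next $L_2$ layers use all $D$ neurons to compute $u=\Lambda(m_2^{L_2-1}t)$.
\item The last $c_0$ layers compute $z=\min\{1,n^3(1/2-u)_+\}$, by Lemma \ref{lem_conv}.
\end{enumerate}
The output is $b(2z-1)$. On $Q_k$, outside the exceptional set of Lemma \ref{lem_sel}, we have $u=\Lambda(\Omega x_{\omega_k})$. There $2z-1=s_{\omega_k}$ unless $u\in[1/2-n^{-3},1/2]$. Each $\Lambda(\Omega x_i)$ is uniform on $[0,1]$, so this excludes a further set of measure at most $2n^{-3}$. This proves (i).

\paragraph{Proof of (ii)}
Fixing $x_3,\dots,x_d$ only changes the biases of the first layer, and we will use no bound on biases. So we regard $f=f_\theta$ as a network in two variables.

We partition the rectangle into convex polygons $P$, ignoring boundaries, and choose a direction $v$ for each. We put $P$ in $E_1$ if the index $j$ of Lemma \ref{lem_osc} is $2$, and in $E_2$ otherwise. The left side of \eqref{eq_split} is then at most $S/\Omega$, where
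$$S=\sum_P\Big(2Cw_P+\int_P|\partial_vf|\Big).$$
We show that in both cases
\begin{equation}
\label{eq_S}
S\le n^{O(1)}\big[(\kappa\Gamma+1)\,2^{-(1-\eta)/2}\big]^L .
\end{equation}

\emph{Case (a).} On a polygon where $x^{(k)}$ is affine, the zero sets of the next pre-activations give at most $D'$ cutting lines. These create at most $1+D'(D'+1)/2\le(D'+1)^2/2$ convex pieces. Clipping divides each final piece into at most three. Hence $f$ is affine on each of
$$N\le3\big[(D'+1)^2/2\big]^{L'}$$
convex polygons.

For each $P$, take $v$ along a diameter. The polygon contains the two triangles that have this diameter as base and the farthest point on either side as apex. Thus $|P|\ge w_P\operatorname{diam}(P)/2\ge w_P^2/2$. On each chord, $f$ is affine and bounded by $C$, so $\int_P|\partial_vf|\le2Cw_P$. By the Cauchy--Schwarz inequality,
$$S\le4C\sum_P\sqrt{2|P|}\le4C\sqrt{2N}\le10\,C\Big(\frac{D'+1}{\sqrt2}\Big)^{L'} .$$
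This implies \eqref{eq_S}.

\emph{Case (b).} Put $G=BD'\le\kappa\Gamma$ and $l=L-L_1$. We refine the rectangle through the first $l$ layers only. At each layer, cut every current polygon along the lines where a pre-activation that is not constant on it takes an integer value. Then $x^{(l)}$ is affine on every final polygon.

We first bound $\sum_Pw_P$. Take an axis-parallel line that contains no edge, and let $N_k$ be the number of segments into which the partition after $k$ layers divides it. Each pre-activation of layer $k+1$ has partial derivatives bounded by $BG^k$. On a segment where it changes by $\delta$, it creates at most $|\delta|+1$ cuts. Therefore
$$N_{k+1}\le N_k+D'(N_k+BG^k)\le2GN_k+G^{k+1}.$$
Since $N_0\le1$, induction gives $N_l\le(3G)^l$. Integrate over horizontal and vertical lines. The lengths of the two coordinate projections, summed over all polygons, total at most $2(3G)^l$. Any projection of $P$ is at most the sum of its coordinate projections, so
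$$\sum_Pw_P\le2(3G)^l .$$

We now choose the directions. On $P$, the Jacobian of $x^{(l)}$ is
$$J=U_lW_l\cdots U_1W_1 .$$
Here the $U_k$ are diagonal with entries $\pm1$, and $W_1$ is restricted to its first two columns. For a matrix $W$, let $\nu(W)$ be the product of its two largest singular values. This is the operator norm of its second exterior power, so $\nu$ is submultiplicative. Moreover,
$$\nu(W_k)\le\|W_k\|_F^2/2\le G^2/2 .$$
The smaller singular value of $J$ is therefore at most $(G/\sqrt2)^l$. Let $v\in\R^2$ be a corresponding unit singular vector.

Each later weight matrix has operator norm at most $G$. So the map from $x^{(l)}$ to the output is $G^{L'-l+1}$-Lipschitz, and $|\partial_vf|\le G^{L'+1}2^{-l/2}$ almost everywhere on $P$. It follows that
$$S\le4C(3G)^l+G^{L'+1}2^{-l/2}.$$
We have $(1-\eta)L\le l\le(1-\eta)L+1$, and $(3\kappa\Gamma)^{1-\eta}\le\Gamma/2$ for large $n$. This gives \eqref{eq_S}.

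\emph{Conclusion.} By \eqref{eq_eta}, \eqref{eq_Omega} and \eqref{eq_S}, for large $n$,
$$\frac S\Omega\le n^{O(1)}\Big(\frac{1+\zeta}2\Big)^L .$$
The exponent of $n$ does not depend on $L_0$. Choose $L_0$ so that the right side is at most $n^{-3}$ whenever $L\ge L_0\log n$. \qed

\subsection{Proof of the lower bounds in Theorems \ref{thm_reg} and \ref{thm_class}}

Take $M$ and $\Omega$ from Proposition \ref{prop_geom}. Let $a,h\in(0,1/8]$, to be chosen below. Put $H(b)=bA'(b)-A(b)$. Since $A$ is even and convex,
\begin{equation}
\label{eq_fenchel}
A(u)-uA'(b)s\ge-H(b)\qquad(u\in\R,\ s=\pm1),
\end{equation}
with equality at $u=bs$. Since $H'(b)=bA''(b)$,
\begin{equation}
\label{eq_gap}
\Delta:=H(a+h)-H(a)\gtrsim ah .
\end{equation}

\paragraph{Step 1: the targets}
For $\omega\in\{1,2\}^M$, define $f_\omega$ by
$$A'(f_\omega)=A'(a+h)\,s_{\omega_k}+A'(a)\,s_{3-\omega_k}\qquad\text{on }Q_k .$$
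For both losses, $A'(1/4)+A'(1/8)\le A'(1)$. So $f_\omega$ is well defined and $|f_\omega|\le1\le C$. We write $\E_\omega$ and $\ex_\omega$ when $f_0=f_\omega$.

Let $g_\omega=(a+h)s_{\omega_k}$ on $Q_k$. Then $|A'(g_\omega)-A'(f_\omega)|=A'(a)$ almost everywhere, so $|g_\omega-f_\omega|\lesssim a$. By \eqref{eq_equiv} and Proposition \ref{prop_geom}(i), there is a constant $c_2$ such that
\begin{equation}
\label{eq_approx}
\ex_\omega(g_\omega)\le c_2a^2,\qquad
\min_{\theta\in\Theta_{L,D,B}}\ex_\omega(f_\theta)\le\ex_\omega(g_\omega)+O(n^{-3}).
\end{equation}

\paragraph{Step 2: no network is good for both values of $\omega_k$}
As $\Omega$ is an integer, $s_2$ integrates to zero in $x_2$. Hence $\int_{Q_k}s_1s_2=0$, and equality in \eqref{eq_fenchel} gives
$$\int_{Q_k}\big[A(g_\omega)-g_\omega A'(f_\omega)\big]=-\frac{H(a+h)}M .$$
By \eqref{eq_form}, it follows that
\begin{equation}
\label{eq_sum}
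\ex_\omega(f_\theta)-\ex_\omega(g_\omega)=\sum_{k=1}^M T_{k,\omega_k}(\theta),
\end{equation}
where
$$T_{k,i}(\theta)=\int_{Q_k}\Big[A(f_\theta)-f_\theta\big(A'(a+h)s_i+A'(a)s_{3-i}\big)+H(a+h)\Big].$$
Note that $T_{k,i}$ does not depend on $\omega$.

Fix $\theta\in\Theta'$ and $x_3,\dots,x_d$, and take $E_1,E_2$ from Proposition \ref{prop_geom}(ii). In the integral over $(x_1,x_2)$, discard the term containing $s_2$ on $E_1$ and the term containing $s_1$ on $E_2$. Their coefficients are at most one, so this changes the integral by at most $n^{-3}$. By \eqref{eq_fenchel}, the remaining integrand is at least $0$ on $E_i$ and at least $\Delta$ on $E_{3-i}$. The integral over $(x_1,x_2)$ is thus at least $\Delta|E_{3-i}|-n^{-3}$.

Since $|E_1|+|E_2|=1/M$, each of these two integrals is at least $-n^{-3}$, and their sum is at least $\Delta/M-2n^{-3}$. These bounds no longer involve the partition. Integrating them over $x_3,\dots,x_d$ and putting $\widetilde T_{k,i}=T_{k,i}+n^{-3}$, we get
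\begin{equation}
\label{eq_two}
\widetilde T_{k,i}\ge0,\qquad \widetilde T_{k,1}+\widetilde T_{k,2}\ge\Delta/M\qquad\text{on }\Theta'.
\end{equation}

\paragraph{Step 3: testing}
We follow Assouad's argument \cite{Tsy}. Let $\omega,\omega'$ differ only at $k$, with $\omega_k=1$ and $\omega'_k=2$. Then $f_\omega-f_{\omega'}$ vanishes outside $Q_k$ and is $O(h)$ on $Q_k$. In both models, the divergence between the two laws of the sample is
$$O\big(n\|f_\omega-f_{\omega'}\|^2\big)=O(nh^2/M).$$
Take $h=c\sqrt{M/n}\asymp\sqrt{\psi_n}$, with $c\le1/8$ so small that this divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The same bound holds for the two laws of a draw $\theta\sim\hat\rho$. So \eqref{eq_two} yields
$$\E_\omega\E_{\theta\sim\hat\rho}\,\widetilde T_{k,1}(\theta)+\E_{\omega'}\E_{\theta\sim\hat\rho}\,\widetilde T_{k,2}(\theta)\ge\frac\Delta{2M}.$$
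Average over $\omega$, sum over $k$, and use \eqref{eq_sum} and \eqref{eq_gap}. For some $\omega$ and a constant $c_3>0$,
$$\E_\omega\E_{\theta\sim\hat\rho}[\ex_\omega(f_\theta)]-\ex_\omega(g_\omega)\ge\frac\Delta4-Mn^{-3}\ge c_3ah-n^{-2}.$$

\paragraph{Step 4: the choice of $a$}
Together with \eqref{eq_approx}, this gives
$$\operatorname{Rem}_\varepsilon(\hat\rho)\ge c_3ah-\varepsilon c_2a^2-O(n^{-2}).$$
Take $a=\min\{1/8,\ c_3h/(2c_2\varepsilon)\}$, with $a=1/8$ when $\varepsilon=0$. Then
$$c_3ah-\varepsilon c_2a^2\ge\frac{c_3ah}2\asymp\min\Big(\sqrt{\psi_n},\frac{\psi_n}\varepsilon\Big)\asymp\frac{\psi_n}{\varepsilon+\sqrt{\psi_n}}.$$
The last expression is at least $\psi_n/4\ge1/(4n)$, so it absorbs the term $O(n^{-2})$. \qed

\subsection{Proof of the upper bounds in Theorems \ref{thm_reg} and \ref{thm_class}}

Let $f,g$ be bounded by $C$, and put $Z=\ell(Y,f(X))-\ell(Y,g(X))$. In regression, $|Z|\le(4C+2|\xi|)\,|f-g|(X)$. In classification, $|Z|\le|f-g|(X)$. In both models,
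\begin{equation}
\label{eq_moment}
\E\big[Z^2e^{|Z|}\big]\lesssim\|f-g\|^2,\qquad |R(f)-R(g)|\lesssim\|f-g\| .
\end{equation}

We also need continuity in the parameters. On $\Theta_{L,D,B}$, the neurons of layer $k$ are bounded by $(2BD)^k$. If $\|\theta-\theta'\|_\infty\le\delta$, the largest difference $\delta_k$ between corresponding neurons satisfies $\delta_k\le BD\,\delta_{k-1}+\delta(2BD)^k$. By induction, $\delta_k\le2\delta(2BD)^k$. Thus
\begin{equation}
\label{eq_lip}
\|\theta-\theta'\|_\infty\le\delta_*:=\frac1{2n(2BD)^{L+1}}
\quad\Longrightarrow\quad\|f_\theta-f_{\theta'}\|_\infty\le\frac1n .
\end{equation}
There are $O(LD^2)$ parameters, and $\log(B/\delta_*)\lesssim L\log n$.

We now use the usual PAC-Bayesian argument \cite{Cat}. Take $f=f_\theta$ and $g=f_0$. By $e^{-z}\le1-z+z^2e^{|z|}$, \eqref{eq_equiv} and \eqref{eq_moment}, there is a constant $K\ge1$ such that
$$\E\,e^{-tZ}\le\exp\big[-t(1-Kt)\ex(f_\theta)\big]\qquad(0<t\le1).$$
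With $\lambda=tn$, independence and Fubini's theorem give
$$\E\int\exp\Big\{\lambda(1-Kt)\ex(f_\theta)-\lambda\big[r_n(f_\theta)-r_n(f_0)\big]\Big\}\,\pi({\rm d}\theta)\le1 .$$
Recall the Donsker--Varadhan formula: for bounded measurable $F$,
$$\log\int e^F{\rm d}\pi=\sup_\rho\big\{\E_\rho F-\mathcal K(\rho,\pi)\big\},$$
and the supremum is attained at $\rho\propto e^F\pi$. This formula and Jensen's inequality show that, for every fixed $\rho$,
\begin{align*}
(1-Kt)\,\E\,\E_{\hat\rho_\lambda}[\ex(f_\theta)]
&\le\E\Big\{\E_{\hat\rho_\lambda}\big[r_n(f_\theta)-r_n(f_0)\big]+\frac{\mathcal K(\hat\rho_\lambda,\pi)}\lambda\Big\}\\
&\le\E_\rho[\ex(f_\theta)]+\frac{\mathcal K(\rho,\pi)}\lambda .
\end{align*}

Let $\theta^*$ minimize $\ex(f_\theta)$ on $\Theta_{L,D,B}$, and let $\rho$ be $\pi$ conditioned on $\|\theta-\theta^*\|_\infty\le\delta_*$. Each coordinate of $\pi$ has density at least $e^{-1/(2\gamma^2)}/(2B)$ on $[-B,B]$. Hence $\mathcal K(\rho,\pi)\lesssim L^2D^2\log n$. By \eqref{eq_moment} and \eqref{eq_lip}, $\E_\rho[\ex(f_\theta)]\le\ex(f_{\theta^*})+O(1/n)$.

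Put $\bar\varepsilon=\max(\varepsilon,\sqrt{\psi_n})\le3$ and $t=\bar\varepsilon/(6K)$. Then $(1-Kt)^{-1}\le1+\bar\varepsilon$, and so
$$\E\,\E_{\hat\rho_\lambda}[\ex(f_\theta)]\le(1+\bar\varepsilon)\,\ex(f_{\theta^*})+O(\psi_n/\bar\varepsilon).$$
If $\varepsilon\ge\sqrt{\psi_n}$, this is the claim, with $c_1=1/(6K)$. Otherwise, $\ex(f_{\theta^*})=O(1)$ shows that $\bar\varepsilon\,\ex(f_{\theta^*})=O(\sqrt{\psi_n})$, and this term joins the remainder. \qed

\subsection{Proof of Proposition \ref{prop_two} for both losses}

By \eqref{eq_lip}, the networks indexed by $\Theta_{L,D,B}$ contain a finite $1/n$-net $\mathcal F$ for the uniform norm, with $\log\#\mathcal F\lesssim n\psi_n$. Let $f^*$ minimize $R$ on $\mathcal F$. By \eqref{eq_moment}, its risk is within $O(1/n)$ of that of the best network.

There is a constant $\mu>0$ such that, for $|u|,|v|\le C$,
$$\ell\Big(y,\frac{u+v}2\Big)\le\frac{\ell(y,u)+\ell(y,v)}2-\mu(u-v)^2 .$$
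Write $\|\cdot\|_n$ for the empirical $L^2$ norm. Choose
$$
\hat f\in\arg\min_{f\in\mathcal F}r_n(f),\qquad
\hat g\in\arg\min_{g\in\mathcal F}\Big\{r_n\Big(\frac{\hat f+g}2\Big)+\frac\mu2\|\hat f-g\|_n^2\Big\},
$$
and put $\bar f=(\hat f+\hat g)/2$. Compare $\hat g$ with $g=f^*$ and use $r_n(\hat f)\le r_n(f^*)$. This gives
$$r_n(\bar f)-r_n(f^*)\le-\frac\mu2\big(\|\hat f-\hat g\|_n^2+\|\hat f-f^*\|_n^2\big)\le-\frac\mu4\|\bar f-f^*\|_n^2 .$$

For a midpoint $f$ of two elements of $\mathcal F$, set
$$V_i(f)=R(f)-R(f^*)-\ell(Y_i,f(X_i))+\ell(Y_i,f^*(X_i))-\frac\mu4(f-f^*)^2(X_i).$$
The preceding inequality shows that $R(\bar f)-R(f^*)\le\max_fn^{-1}\sum_iV_i(f)$. We have $\E V_i(f)=-\mu\|f-f^*\|^2/4$. The pointwise bounds that gave \eqref{eq_moment} also give $\E[V_i(f)^2e^{|V_i(f)|}]\lesssim\|f-f^*\|^2$. Hence $\E\,e^{tV_i(f)}\le1$ for a small constant $t>0$. There are at most $(\#\mathcal F)^2$ midpoints, so Jensen's inequality yields
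$$\E\,R(\bar f)-R(f^*)\le\frac{2\log\#\mathcal F}{tn}\lesssim\psi_n .$$
This proves the proposition. \qed

\begin{thebibliography}{99}

\bibitem{Aud}
Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. \emph{Advances in Neural Information Processing Systems}, 20.

\bibitem{BHLM}
Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20(63).

\bibitem{CE}
Castillo, I. and Egels, P. (2025). Posterior and variational inference for deep neural networks with heavy-tailed weights. \emph{Journal of Machine Learning Research}, 26(122).

\bibitem{Cat}
Catoni, O. (2007). \emph{PAC-Bayesian supervised classification: the thermodynamics of statistical learning}. Institute of Mathematical Statistics.

\bibitem{JRT}
Juditsky, A., Rigollet, P., and Tsybakov, A. B. (2008). Learning by mirror averaging. \emph{The Annals of Statistics}, 36(5).

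\bibitem{KRV}
Kanade, V., Rebeschini, P., and Va\v{s}kevi\v{c}ius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

\bibitem{KL}
Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{The Annals of Statistics}, 49(4).

\bibitem{KK}
Kong, I. and Kim, Y. (2025). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. \emph{Journal of Machine Learning Research}, 26(94).

\bibitem{LM}
Lecu\'e, G. and Mendelson, S. (2010). Sharper lower bounds on the performance of the empirical risk minimization algorithm. \emph{Bernoulli}, 16(3).

\bibitem{LBW}
Lee, W. S., Bartlett, P. L., and Williamson, R. C. (1998). The importance of convexity in learning with squared loss. \emph{IEEE Transactions on Information Theory}, 44(5). Correction in 54(9), 2008.

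\bibitem{LSYZ}
Li, B., Shen, Z., Yang, H., and Zhang, S. (2026). Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.

\bibitem{Mai}
Mai, T. T. (2025). PAC-Bayesian risk bounds for fully connected deep neural network with Gaussian priors. arXiv preprint, May 2025.

\bibitem{Men}
Mendelson, S. (2008). Lower bounds for the empirical minimization algorithm. \emph{IEEE Transactions on Information Theory}, 54(8).

\bibitem{MPCB}
Mont\'ufar, G., Pascanu, R., Cho, K., and Bengio, Y. (2014). On the number of linear regions of deep neural networks. \emph{Advances in Neural Information Processing Systems}, 27.

\bibitem{Nagler}
Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

\bibitem{NWA}
Nguyen, H. D., Westerhout, J., and Arbel, J. (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.

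\bibitem{OB}
Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

\bibitem{RST}
Rakhlin, A., Sridharan, K., and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23(2).

\bibitem{SH}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{The Annals of Statistics}, 48(4).

\bibitem{STR}
Serra, T., Tjandraatmadja, C., and Ramalingam, S. (2018). Bounding and counting linear regions of deep neural networks. \emph{International Conference on Machine Learning}.

\bibitem{SYZ}
Shen, Z., Yang, H., and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 157.

\bibitem{Tel}
Telgarsky, M. (2016). Benefits of depth in neural networks. \emph{Conference on Learning Theory}.

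\bibitem{TD}
Tinsi, L. and Dalalyan, A. (2022). Risk bounds for aggregated shallow neural networks using Gaussian priors. \emph{Conference on Learning Theory}.

\bibitem{Tsy}
Tsybakov, A. B. (2009). \emph{Introduction to nonparametric estimation}. Springer.

\end{thebibliography}
\end{document}
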